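\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Reg}{\mathfrak{R}_{\mathrm{AM}}}
\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks

\title{Under-bagging Nearest Neighbors Is Minimax Optimal\\ for Every Profile of Class Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hang, Cai, Yang and Lin proved that \textit{under-bagging $k$-nearest neighbors} (\textit{under-bagging $k$-NN}) converges at the optimal rate w.r.t.~the arithmetic mean (AM) of recalls, up to a logarithmic factor and with constants that depend on the number and the proportions of the classes. In this paper, we determine the minimax AM regret under smoothness, margin and minimal mass conditions for every number of classes and every vector of class sizes, up to constants that depend on neither. Under-bagging $k$-NN attains it with finitely many rounds, even for $k=1$. For a fixed distribution, our bounds remove the logarithmic factor, in expectation and, outside one boundary case, with probability $1-\exp(-n^c)$. With many classes, the minimax rate depends on the whole profile of class sizes. Under-sampling to the size of the minority class, and the parameter choice previously proposed for under-bagging, can then be polynomially suboptimal or even inconsistent. Finally, a hold-out version adapts to the smoothness and margin parameters.
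\end{abstract}

\section{Introduction}\label{sec::intro}

When some classes are much rarer than others, a classifier is commonly judged by the arithmetic mean (AM) of its recalls \cite{menon}. A simple way to target this measure is \textit{under-sampling}, which discards observations until all classes are as small as the minority class. \textit{Under-bagging} repeats this step and averages the resulting predictors, see e.g.~\cite{wallace}.

Hang, Cai, Yang and Lin \cite{hang} analyzed under-bagging with $k$-nearest neighbors ($k$-NN) as the base learner. They assume a uniform marginal on $[0,1]^d$, an $\alpha$-H\"older posterior and a margin condition with exponent $\beta$. Their main theorem \cite[Theorem 3]{hang} states that, for a suitable number of neighbors $k$, expected sub-sample size $s$ and number of rounds $B$, the AM regret is at most
\begin{align}\label{equ::old}
C(\log n/n)^{\alpha(1+\beta)/(2\alpha+d)}\qquad\text{with probability at least } 1-5/n^2,
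\end{align}
once $n$ is large. Both $C$ and the threshold on $n$ depend on the number $M$ of classes and on their proportions. The same rate is obtained there for a single under-sample.

Later work has made the role of the minority class explicit for two classes. Chatterji, Haque and Hashimoto \cite{chatterji} showed that under-sampling is minimax optimal for Lipschitz densities on $[0,1]$. Aghbalou, Portier and Sabourin \cite{aghbalou} and Ahmad et al.~\cite{ahmad} obtained bounds in which the size of the minority class takes the place of $n$. These results suggest that the smallest class determines the rate, so that bagging can only improve constants and running time.

The purpose of this paper is to find the exact order of the best possible AM regret for arbitrary class sizes $n_1\le\dots\le n_M$. The suggestion above turns out to be correct for bounded $M$ and false in general. Our contributions are the following.

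\textit{(i)} We prove a finite sample bound for under-bagging $k$-NN that holds for all $k,s,B$ and all class sizes, with constants free of $M$ and of the class sizes (Theorem \ref{thm::general}). Under the assumptions of \cite{hang}, it removes the logarithm from \eqref{equ::old} and allows $k=1$ in every dimension (Corollary \ref{cor::fixed}).

\textit{(ii)} We show that the minimax AM regret is of order $t_*^{1+\beta}$, where $t_*$ is an explicit function of $(n_1,\dots,n_M)$, and that under-bagging $k$-NN attains it (Theorems \ref{thm::upper} and \ref{thm::lower}). For example, if $n_m=m$ and the H\"older constant is $16M^{\alpha/d}$, the rate is $(\log M/M)^{\alpha(1+\beta)/(\alpha(2+\beta)+d)}$, whereas the worst-case regret with the parameters of \cite{hang} does not tend to zero.

\textit{(iii)} We show that hold-out selection among logarithmically many under-bagging $1$-NN classifiers attains this rate without knowledge of the model parameters, up to a remainder that costs at most an iterated logarithm (Theorem \ref{thm::adaptive}).

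Sections \ref{sec::prelim} and \ref{sec::alg} describe the setting and the algorithm. Section \ref{sec::main} states the results and compares them with the literature. Section \ref{sec::error} decomposes the error, and Section \ref{sec::proofs} contains the proofs.

\section{Preliminaries}\label{sec::prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum norms of a vector, and $\|\cdot\|_{L_q}$ for the $L_q$-norm of a random variable. The closed Euclidean ball is $\Ball(x,r)$. We put $[M]:=\{1,\dots,M\}$ and $v_+:=\max\{v,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the parameters $d,\alpha,\beta,c_0,c_\beta$ of Assumption \ref{ass} below. In particular, they do not depend on $M$, on the class sizes, or on the H\"older constant $L$.

\subsection{Imbalanced Classification}

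Let $M\ge2$ and let $\PP_1,\dots,\PP_M$ be the class-conditional distributions on $\mathbb R^d$. The labels $y_1,\dots,y_n\in[M]$ are fixed, and the features $X_i\sim\PP_{y_i}$ are independent. An i.i.d.~sample has this form conditionally on its labels. Class $m$ has $n_m$ observations, where $1\le n_1\le\dots\le n_M$. We call $\mathbf n=(n_1,\dots,n_M)$ the \textit{profile}. As in \cite{hang}, the imbalance ratio is $\rho:=Mn_1/n$.

The balanced marginal and the balanced posterior are
\[
\mu:=\frac1M\sum_{m=1}^M\PP_m,\qquad \eta_m:=\frac1M\frac{d\PP_m}{d\mu}.
\]
Thus $\sum_m\eta_m=1$ and $\int\eta_m\,d\mu=1/M$. The vector $\eta$ is the weighted posterior $\eta^w$ of \cite{hang}. Let $\X$ be the support of $\mu$, and let $\Delta(x)$ be the difference between the two largest entries of $\eta(x)$. The AM measure of a classifier $f$ is $M^{-1}\sum_m\PP_m(f=m)=\int\eta_{f(x)}(x)\,d\mu(x)$. It is maximized by a classifier $f^*$ that picks a largest entry of $\eta$, and the \textit{AM regret} is
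\[
\Reg(f)=\int\bigl(\eta_{f^*(x)}(x)-\eta_{f(x)}(x)\bigr)\,d\mu(x).
\]

\section{Main Algorithm}\label{sec::alg}

\subsection{Under-bagging $k$-NN Classifier}

Fix integers $k,B\ge1$ and a real number $s>0$. In round $b\in[B]$, observation $i$ is \textit{accepted} if $Z_i^b=1$. The $Z_i^b$ are Bernoulli variables, independent of each other and of the data, with means $a_{y_i}$, where
\[
a_m:=\min\{1,\ s/(Mn_m)\}.
\]
Let $\mathcal N_b(x)$ be the set of indices of the $k$ accepted observations nearest to $x$, or of all accepted observations if there are fewer than $k$. Ties are broken by index. The \textit{under-bagging $k$-NN classifier} $\widehat f$ picks a largest entry of the vector $\widehat\eta(x)$ with
\[
\widehat\eta_m(x):=\frac1{kB}\sum_{b=1}^B\sum_{i\in\mathcal N_b(x)}\eins\{y_i=m\}.
\]
For $s\le\rho n$ this is the algorithm of \cite{hang}, and $B=1$, $s=\rho n$ is under-sampling. We also allow $s>\rho n$, in which case the smallest classes are kept whole in every round.

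\subsection{Under-bagging $1$-NN Classifier with Hold-out}\label{sec::holdout}

Suppose that $n_1\ge2$, and set aside $\lfloor n_m/2\rfloor$ observations of each class. On the remaining data, build the classifiers $\widehat f_j$ with
\[
k=1,\qquad s=2^j,\qquad B=\lceil Mn_M/2^j\rceil,\qquad 0\le j\le\lceil\log_2(Mn_M)\rceil.
\]
Let $\check f$ be one with the largest empirical AM measure on the observations set aside.

\section{Theoretical Results and Statements}\label{sec::main}

We impose all conditions on the balanced distribution, so that they do not involve the class sizes.

\begin{assumption}\label{ass}
Let $\alpha\in(0,1]$, $\beta\ge0$, $L\ge1$, $c_\beta\ge1$ and $c_0\in(0,1]$.
\begin{enumerate}
\item[(i)] \textbf{[Smoothness]} $\|\eta(x)-\eta(x')\|_\infty\le L\|x-x'\|^\alpha$ for all $x,x'\in\X$.
\item[(ii)] \textbf{[Margin]} $\mu(\Delta\le v)\le c_\beta v^\beta$ for all $v>0$.
\item[(iii)] \textbf{[Minimal mass]} $\mu$ has a Lebesgue density, and $\mu(\Ball(x,r))\ge c_0r^d$ for all $x\in\X$ and $0<r\le1$.
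\end{enumerate}
We denote by $\mathcal P$ the set of all $(\PP_1,\dots,\PP_M)$ satisfying these conditions.
\end{assumption}

The hypotheses of \cite[Theorem 3]{hang} imply Assumption \ref{ass}, as we check in the proof of Corollary \ref{cor::fixed}.

\subsection{Results on Convergence Rates for the Under-bagging $k$-NN Classifier}\label{sec::rates}

An observation of class $m$ receives an expected weight of at most $u_m:=s/(kMn_m)$ in $\widehat\eta(x)$. Given an accuracy $t\in(0,1]$, we divide the classes into tail, intermediate and head classes,
\[
T:=\{m:u_m>\min\{t,1/k\}\},\qquad I:=\{m\notin T:u_m>t^2\},\qquad H:=[M]\setminus(T\cup I).
\]
We assign the cost $w_m:=1$ to $m\in T$, $w_m:=u_m/t$ to $m\in I$, and $w_m:=0$ to $m\in H$. The average cost is $\overline w:=M^{-1}\sum_mw_m$.

\begin{theorem}\label{thm::general}
Let Assumption \ref{ass} hold, and let $t\in(0,1]$ satisfy $L(k/s)^{\alpha/d}\le t$ and $kB\ge t^{-2}$. Put $\tau:=4+4\log(1/t)/k$. Then
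\[
\E\,\Reg(\widehat f)\lesssim t^{1+\beta}+\overline w .
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg(\widehat f)\lesssim t^{1+\beta}+\overline w+\frac{\tau^2\log(\ee/\delta)}{t\min\{\rho n,sB\}}.
\]
\end{theorem}

Taking $t$ so large that every class is a head class gives a bound in terms of $\rho n$ alone.

\begin{corollary}\label{cor::minority}
Let Assumption \ref{ass} hold and let $k\le s\le\rho n$. Put $N:=\min\{\rho n,sB\}$ and $\varepsilon:=L(k/s)^{\alpha/d}+\sqrt{s/(kN)}$. Then $\E\,\Reg(\widehat f)\lesssim\varepsilon^{1+\beta}$, and with probability at least $1-\delta$,
\[
\Reg(\widehat f)\lesssim\varepsilon^{1+\beta}+\biggl(\Bigl(1+\frac{\log N}{k}\Bigr)^2\frac{\log(\ee/\delta)}{N}\biggr)^{(1+\beta)/(2+\beta)}.
\]
\end{corollary}

\begin{corollary}\label{cor::fixed}
As in \cite[Theorem 3]{hang}, let the data be i.i.d.~from a distribution $\PP$ with positive class probabilities, uniform marginal $\PP_X$ on $[0,1]^d$ and $\alpha$-H\"older posterior, and let $\PP_X(\Delta\le v)=O(v^\beta)$ for some $\beta>0$. Then necessarily $\alpha\beta\le1$. Choose, as functions of the labels, any
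\[
1\le k\le(\rho n)^{2\alpha/(2\alpha+d)},\qquad s=k(\rho n)^{d/(2\alpha+d)},\qquad B\ge\rho n/s.
\]
Then there is a constant $C$, depending on $\PP$, such that $\E\,\Reg(\widehat f)\le Cn^{-\alpha(1+\beta)/(2\alpha+d)}$. Furthermore, if $0<c<(d-\alpha\beta)/(2\alpha+d)$, then for all large $n$,
\[
\Reg(\widehat f)\le Cn^{-\alpha(1+\beta)/(2\alpha+d)}\qquad\text{with probability at least }1-\exp(-n^c).
\]
\end{corollary}

Such a $c$ exists unless $d=\alpha\beta=1$. In that case the bound in expectation is still free of logarithms, and Corollary \ref{cor::minority} with $k\ge\log n$ recovers \eqref{equ::old}.

\subsection{Results on Minimax Rates for Arbitrary Class Sizes}\label{sec::minimax}

For $t\in(0,1]$, define
\[
\nu(t):=\frac{L^{d/\alpha}}{M\,t^{1+d/\alpha}},\qquad
\varphi(t):=\frac1M\sum_{m:\ n_m<\nu(t)/t}\min\Bigl\{1,\frac{\nu(t)}{n_m}\Bigr\}.
\]
The function $\varphi$ is nonincreasing and equals $1$ near zero. The \textit{critical accuracy} of the profile is
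\[
t_*=t_*(\mathbf n):=\sup\{t\in(0,1]:\varphi(t)\ge t^{1+\beta}\}.
\]
This definition makes sense for any positive real numbers $n_m$.

\begin{theorem}\label{thm::upper}
Let $t=\min\{1,2t_*\}$, and choose $1\le k\le1/t$, $s=k(L/t)^{d/\alpha}$ and $B\ge1/(kt^2)$. Then
\[
\sup_{\mathcal P}\E\,\Reg(\widehat f)\lesssim t_*^{1+\beta}.
\]
\end{theorem}

The next theorem shows that this bound cannot be improved for any profile.

\begin{theorem}\label{thm::lower}
Let $\alpha\beta\le d$ and $L\ge16M^{\alpha/d}$. Suppose that $c_0\le\frac14(4\sqrt d)^{-d}$ and that $c_\beta$ exceeds a constant depending only on $d,\alpha,\beta$. Then the following statements hold for every $M$ and $\mathbf n$.
\begin{enumerate}
\item[(i)] Every, possibly randomized, classifier $f_n$ satisfies $\sup_{\mathcal P}\E\,\Reg(f_n)\gtrsim t_*(\mathbf n)^{1+\beta}$.
\item[(ii)] If $f_n$ uses only the features accepted in at least one of $B$ rounds with parameter $s$, then $\sup_{\mathcal P}\E\,\Reg(f_n)\gtrsim t_*(\mathbf n')^{1+\beta}$, where $n'_m:=\min\{n_m,sB/M\}$.
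\end{enumerate}
\end{theorem}

For $\beta>0$, the condition on $L$ is necessary, up to a constant, for $\mathcal P$ to be nonempty. Indeed, the margin condition yields $x\in\X$ and $m$ with $\eta_m(x)\ge v:=(2c_\beta)^{-1/\beta}$, and then $1/M=\int\eta_m\,d\mu\ge c_0(v/2)(v/(2L))^{d/\alpha}$.

The parameters in Theorem \ref{thm::upper} depend on $\alpha,\beta$ and $L$. The classifier of Section \ref{sec::holdout} needs none of them.

\begin{theorem}\label{thm::adaptive}
If $n_1\ge2$, then
$\ \sup_{\mathcal P}\E\,\Reg(\check f)\lesssim t_*^{1+\beta}+t_*(t_*/L)^{d/\alpha}\log\log(Mn)$.
\end{theorem}

Under the conditions of Theorem \ref{thm::lower}, the ratio of the second term to the first is at most $M^{-1}t_*^{d/\alpha-\beta}\log\log(Mn)$. It is bounded if $M\ge\log\log(Mn)$, or if $\alpha\beta<d$ and $t_*$ decays polynomially in $n$.

\subsection{Comments and Discussions}

\subsubsection{Comments on Convergence for Imbalanced Classification}

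We assume here the conditions of Theorem \ref{thm::lower}. Put $t_0:=\min\{1,(L^{d/\alpha}/(\rho n))^{\alpha/(2\alpha+d)}\}$. Then $\varphi(t)=0$ for $t>t_0$. For $t<t_0/M$ the first class alone gives $\varphi(t)\ge t$, and for equal class sizes this holds for all $t<t_0$. Hence
\[
t_0/M\le t_*\le t_0,\qquad\text{with } t_*=t_0\text{ if }n_1=\dots=n_M.
\]
For bounded $M$ the minority class therefore determines the rate. Both under-sampling and the choice $B=\rho n/s$ of \cite{hang} have $sB/M=n_1$. By Theorem \ref{thm::lower}(ii), their worst-case regret is $\gtrsim t_0^{1+\beta}$, whatever the base learner and however large the other classes are. Two examples with $L=16M^{\alpha/d}$ show what can be lost.

\textit{A few rare classes.} Suppose that all but a fraction $n_1^{-\alpha(1+\beta)/d}$ of the classes have at least $n_1^{1+2\alpha/d}$ observations. Take $k=1$, $s=\rho n$ and $B\ge n_1^{2\alpha/d}$, which is the original algorithm run for more rounds. Theorem \ref{thm::general} with $t=16n_1^{-\alpha/d}$ gives an expected regret $\lesssim n_1^{-\alpha(1+\beta)/d}$, whereas $t_0^{1+\beta}\asymp n_1^{-\alpha(1+\beta)/(2\alpha+d)}$. Here bagging improves the exponent.

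\textit{A linear profile.} Let $n_m=m$. Summing the harmonic series gives $\varphi(t)\asymp M^{-1}t^{-1-d/\alpha}\log(\ee/t)$ whenever $\nu(t)/t\le M$. Consequently
\[
t_*^{1+\beta}\asymp(\log M/M)^{\alpha(1+\beta)/(\alpha(2+\beta)+d)},\qquad\text{whereas } t_0=1.
\]

The proof of Theorem \ref{thm::lower} explains the form of $\varphi$. A small class is hardest to learn when it is spread thinly. If its posterior has height $h=t\max\{1,n_m/\nu(t)\}$, it can occupy a region of mass about $1/(Mh)$ on which perturbations of size $t$ cannot be detected. This costs $t/(Mh)$, which is its contribution to $\varphi(t)$. The margin condition caps the total cost at order $t^{1+\beta}$.

\subsubsection{Comparison with Previous $k$-NN Algorithms and Analysis}

For the usual binary risk, the rate $n^{-\alpha(1+\beta)/(2\alpha+d)}$ is due to Audibert and Tsybakov \cite{audibert}. It is attained in expectation by $k$-NN \cite{chaudhuri} and by bagged nearest neighbors with infinitely many rounds \cite{samworth}, see \cite{biau} for regression. Finite ensembles that are denoised or built on disjoint splits are studied in \cite{xue,ryu}. For $M$ classes, Puchkin and Spokoiny \cite{puchkin} give the bound $(\log M/n)^{\alpha(1+\beta)/(2\alpha+d)}$ for $k$-NN. Deviation terms with the exponent $(1+\beta)/(2+\beta)$ of Corollary \ref{cor::minority} were obtained in \cite{pentacaput} for empirical risk minimization over nets, and were shown there to be optimal for the usual binary risk.

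On the imbalanced side, \cite{aghbalou} bounds the uniform error of a reweighted $k$-NN estimate when the minority probability vanishes. Mayala et al.~\cite{mayala} prove pointwise central limit theorems for under-bagging $1$-NN with infinitely many rounds. Xia and Klusowski \cite{xia} bound the excess risk of under-sampled empirical risk minimization, and Takahashi \cite{takahashi} studies under-bagging of linear classifiers by the replica method. These works, like \cite{chatterji,ahmad}, concern two classes. To our knowledge, neither the minimax rate for general profiles nor a separation in rate between under-bagging and under-sampling was known.

Several ingredients of our proofs are borrowed. The division into bagging, approximation and sample errors follows \cite{hang}. Measuring neighborhoods by their mass follows \cite{chaudhuri}. Peeling over the margin and the use of Assouad's hypercube follow \cite{audibert}, and the hold-out argument is a stratified version of the one in \cite[Chapter 8]{massart}. The new steps are to bound the sample errors of head, intermediate and tail classes in three different moments, to control the regret by a self-bounding integral in place of a supremum over $x$, and to use class-dependent heights in the lower bound.

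\section{Error Analysis}\label{sec::error}

In this section the assumptions of Theorem \ref{thm::general} are in force. Put $p:=k/s$, so that $p\le(t/L)^{d/\alpha}\le t$. For $x\in\X$, let
\[
U_x(z):=\mu(\Ball(x,\|z-x\|)).
\]
Since $\mu$ has a density, $U_x$ is uniformly distributed on $[0,1]$ under $\mu$. The set $\{U_x\le v\}$ is a ball centered at $x$ for $v<1$, and is $\mathbb R^d$ for $v\ge1$. For fixed $x$, the values $U_x(X_i)$ are almost surely distinct and are ordered as the distances $\|X_i-x\|$.

We first localize the estimator. Define
\[
V_i^b(x):=k^{-1}\eins\{i\in\mathcal N_b(x),\ U_x(X_i)\le\tau p\},\qquad
\zeta_m(x):=\frac1B\sum_{b=1}^B\sum_{i:y_i=m}V_i^b(x),
\]
and add the coordinates $\zeta_0:=1-\sum_{m=1}^M\zeta_m$ and $\eta_0:=0$. One may think of each round as having $k$ slots. They are filled by the nearest accepted observations in $\{U_x\le\tau p\}$, and empty slots carry the label $0$. The vector $\zeta(x)$ is the average histogram of the slots. Deleting an observation from a round changes one slot if that observation occupies a slot, and none otherwise.

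Let $\E_Z$ denote expectation over the $Z_i^b$, and put $\widetilde\zeta:=\E_Z\zeta$ and $\overline\zeta:=\E\zeta$. The \textit{bagging error}, the \textit{bagged approximation error} and the \textit{bagged sample error} at $x$ are
\[
e_1(x):=\|\zeta(x)-\widetilde\zeta(x)\|,\qquad e_2(x):=\|\overline\zeta(x)-\eta(x)\|_\infty,\qquad e_3(x):=\|\widetilde\zeta(x)-\overline\zeta(x)\|.
\]
Using the Euclidean norm in $e_1$ and $e_3$ avoids a union bound over the classes.

We discard the points whose neighborhoods are dominated by costly classes or contain unusually many observations. With $\theta:=\sum_mw_m\eta_m$ and $\Gamma(x):=k^{-1}\sum_ia_{y_i}\eins\{U_x(X_i)\le\tau p\}$, the sets we keep are
\[
\X_0:=\Bigl\{x\in\X:\int_{\Ball(x,r)}\theta\,d\mu\le\tfrac12\mu(\Ball(x,r))\text{ for all }r>0\Bigr\},\qquad
\X_1:=\{x\in\X:\Gamma(x)\le(4+\beta)\tau\}.
\]
The set $\X_0$ is deterministic, and $\X_1$ depends only on the data. Finally, let $\psi(v):=\int_0^{v_+}\min\{z/t,1\}\,dz$ be the one-sided Huber function. It is convex and nondecreasing, and
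\begin{align}\label{equ::huber}
\psi(v)\le\min\{v_+,v_+^2/(2t)\},\qquad \psi'(v)^2\le2\psi(v)/t,\qquad \psi(v)\ge v/2\ \text{ for }v\ge t.
\end{align}

\begin{proposition}\label{pro::decomp}
We have $\Reg(\widehat f)\lesssim t^{1+\beta}+\overline w+G_1+G_2+G_3$, where
\[
G_1:=\mu(\X\setminus\X_1)+\int_{\X_1}\psi(24e_1-\Delta)\,d\mu,\qquad G_j:=\int_{\X_0}\psi(24e_j-\Delta)\,d\mu\quad(j=2,3).
\]
\end{proposition}

\subsection{Bounding the Bagging Error Term}\label{sec::bag}

The error due to finitely many rounds is controlled by the condition $kB\ge t^{-2}$.

\begin{proposition}\label{pro::bag}
We have $\E G_1\lesssim t^{1+\beta}$. With probability at least $1-\delta$,
\[
G_1\lesssim t^{1+\beta}+\tau^2\log(\ee/\delta)/(t\min\{\rho n,sB\}).
\]
\end{proposition}

\subsection{Bounding the Bagged Approximation Error Term}\label{sec::app}

A sub-sample is not an i.i.d.~sample from the balanced distribution, because the class sizes are fixed and tail classes may be under-represented. The next bound covers both effects.

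\begin{proposition}\label{pro::app}
We have $G_2\lesssim t^{1+\beta}+\overline w$.
\end{proposition}

\subsection{Bounding the Bagged Sample Error Term}\label{sec::sam}

The last term is the one that requires the division of the classes into three groups.

\begin{proposition}\label{pro::sam}
We have $\E G_3\lesssim t^{1+\beta}+\overline w$. With probability at least $1-\delta$,
\[
G_3\lesssim t^{1+\beta}+\overline w+\tau^2\log(\ee/\delta)/(t\rho n).
\]
\end{proposition}

\section{Proofs}\label{sec::proofs}

We begin with two known results. For a function $F$ of finitely many independent random variables, $F^{(j)}$ denotes its value after the $j$-th variable is replaced by an independent copy, and $\E'$ denotes expectation over the copies.

\begin{lemma}[Efron--Stein inequality and {\cite[Theorem 2]{bblm}}]\label{lem::bblm}
If $F$ is bounded and real-valued, then $\operatorname{Var}F\le\frac12\sum_j\E(F-F^{(j)})^2$, and for every real $q\ge2$,
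\[
\|(F-\E F)_+\|_{L_q}^2\le3q\,\Bigl\|\sum_j\E'(F-F^{(j)})_+^2\Bigr\|_{L_{q/2}}.
\]
\end{lemma}

If $F$ is vector-valued, we apply the first inequality to each coordinate and the second to $\|F-\E F\|$. With $\Sigma:=\sum_j\E'\|F-F^{(j)}\|^2$, this gives in every dimension
\begin{align}\label{equ::vector}
\E\|F-\E F\|^2\le\E\Sigma/2,\qquad \E\|F-\E F\|^q\le(9q)^{q/2}\,\E\Sigma^{q/2}\quad(q\ge2).
\end{align}

\begin{lemma}[Maximal inequality {\cite[Theorem 2.19]{mattila}}]\label{lem::max}
There is a constant $\gamma_d$, depending only on $d$, such that for every finite Borel measure $\mu'$ on $\mathbb R^d$ and every $c>0$,
\[
\mu\bigl\{x\in\X:\mu'(\Ball(x,r))\ge c\,\mu(\Ball(x,r))\text{ for some }r>0\bigr\}\le\gamma_d\,\mu'(\mathbb R^d)/c.
\]
\end{lemma}

Take $\mu'=\theta\mu$, whose total mass is $\overline w$, and then take a Dirac measure. We obtain
\begin{align}\label{equ::stone}
\mu(\X\setminus\X_0)\le2\gamma_d\overline w,\qquad \mu\{x:U_x(z)\le v\}\le\gamma_dv\quad(z\in\mathbb R^d,\ v>0).
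\end{align}
The second inequality is a form of Stone's lemma \cite{stone}. The next two lemmas bound the mean and the deviations of the integrals $G_j$.

\begin{lemma}\label{lem::peel}
Let $e(x)\ge0$ be random, with $\E e(x)^{\beta+2}\lesssim t^{\beta+2}$ for all $x$ in a deterministic set $\X'$. Then $\E\int_{\X'}(e-\Delta)_+\,d\mu\lesssim t^{1+\beta}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem::peel}]
We use $(e-\Delta)_+\le e$ where $\Delta\le t$, and $(e-\Delta)_+\le e^{\beta+2}\Delta^{-\beta-1}$ elsewhere. Up to a constant, the expectation is at most
\[
t\mu(\Delta\le t)+t\sum_{j\ge0}2^{-j(\beta+1)}\mu(2^jt<\Delta\le2^{j+1}t),
\]
which is $\lesssim t^{1+\beta}$ by the margin condition.
\end{proof}

\begin{lemma}\label{lem::self}
Let $F(x)$, for $x$ in a deterministic set $\X'$, be uniformly bounded real functions of independent random variables. Suppose that $(F(x)-F^{(j)}(x))_+\le D_j(x)$, where, almost surely,
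\[
\int_{\X'}D_j\,d\mu\le\kappa_1\ \text{ for all }j,\qquad \sum_j\E'D_j(x)\le\kappa_2\ \text{ for all }x\in\X'.
\]
Then $G:=\int_{\X'}\psi(F)\,d\mu$ satisfies $G\lesssim\E G+\kappa_1\kappa_2\log(\ee/\delta)/t$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem::self}]
Convexity gives $G-G^{(j)}\le\int_{\X'}\psi'(F)D_j\,d\mu$. By the Cauchy--Schwarz inequality and \eqref{equ::huber},
\[
\sum_j\E'(G-G^{(j)})_+^2\le\kappa_1\int_{\X'}\psi'(F)^2\sum_j\E'D_j\,d\mu\le2\kappa_1\kappa_2G/t.
\]
Lemma \ref{lem::bblm} yields $\|G\|_{L_q}\le\E G+(6q\kappa_1\kappa_2\|G\|_{L_q}/t)^{1/2}$, and hence $\|G\|_{L_q}\le2\E G+6q\kappa_1\kappa_2/t$. It remains to use $\Prob(G>\ee\|G\|_{L_q})\le\ee^{-q}$ with $q=2\log(\ee/\delta)$.
\end{proof}

We also need a bound on the size of the neighborhoods. A sum $S$ of independent Bernoulli variables satisfies
\begin{align}\label{equ::chernoff}
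\Prob(S\le j)\le2^j\,\E2^{-S}\le2^j\ee^{-\E S/2}.
\end{align}
By the definition of $a_m$, and since $u_m\le1/k$ outside $T$, we have as measures
\begin{align}\label{equ::intensity}
k^{-1}n_ma_m\PP_m\le p^{-1}\eta_m\,\mu,\qquad\text{with equality for }m\notin T.
\end{align}
Let $S_x(v):=\sum_iZ_i^1\eins\{U_x(X_i)\le v\}$. For $x\in\X_0$ and $v\in[0,1]$, \eqref{equ::intensity} gives $\E S_x(v)\ge s\int_{\{U_x\le v\}}(1-\theta)\,d\mu\ge sv/2$. Hence, by \eqref{equ::chernoff},
\begin{align}\label{equ::radius}
\Prob(S_x(v)\le k)\le\min\{1,2\ee^{-v/(4p)}\}^k\le2\ee^{-v/(4p)}\qquad(x\in\X_0,\ 0\le v\le1).
\end{align}

\begin{proof}[Proof of Proposition \ref{pro::decomp}]
Fix $x$, and put $R:=\eta_{f^*(x)}(x)-\eta_{\widehat f(x)}(x)$. Since $0\le\widehat\eta_m-\zeta_m\le\zeta_0$,
\[
R\le2\max_{m\in[M]}|\widehat\eta_m-\eta_m|\le4\|\zeta-\eta\|_\infty\le4(e_1+e_2+e_3).
\]
If $R>0$, then $\Delta\le R$. The points with $R\le t$ therefore contribute at most $t\mu(\Delta\le t)\le c_\beta t^{1+\beta}$ to the regret. If $R>t$, then $8(e_1+e_2+e_3)-\Delta\ge R$, so \eqref{equ::huber} and convexity give
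\[
R\le2\psi\bigl(8(e_1+e_2+e_3)-\Delta\bigr)\le\sum_{j=1}^3\psi(24e_j-\Delta).
\]
We integrate this over $\X_0\cap\X_1$. On the complement we use $R\le1$ and \eqref{equ::stone}.
\end{proof}

\subsection{Proofs Related to the Under-bagging $k$-NN Classifier}

\subsubsection{Proofs Related to Section \ref{sec::bag}}

\begin{proof}[Proof of Proposition \ref{pro::bag}]
\textit{The integral.} We condition on the data and use the $Z_i^b$ as the independent variables. Let $D_{i,b}(x)$ be the norm of the change in $\zeta(x)$ when $Z_i^b$ is resampled, and let $V_i^{b\prime}$ be the new value of $V_i^b$. At most one slot changes, so
\begin{align}\label{equ::dib}
D_{i,b}(x)\le\frac{\sqrt2}B\max\{V_i^b(x),V_i^{b\prime}(x)\}\le\frac{\sqrt2}{kB}\eins\{U_x(X_i)\le\tau p\}.
\end{align}
Put $A_b(x):=\sum_i\E'V_i^{b\prime}(x)$ and $\overline A:=B^{-1}\sum_bA_b$. As $\sum_iV_i^b\le1$ and $kB\ge t^{-2}$,
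\begin{align}\label{equ::sumdib}
\sum_{i,b}\E'D_{i,b}\le\sqrt2(1+\overline A),\qquad \sum_{i,b}\E'D_{i,b}^2\le2t^2(1+\overline A).
\end{align}

Order the observations by their distance to $x$. Then $kA_b(x)$ is the sum of $a_{y_i}$ over the observations in $\{U_x\le\tau p\}$ that are preceded by fewer than $k$ accepted ones. These form an initial segment, and $A_b\le\Gamma$. Given $v>0$, take the longest initial segment on which the $a_{y_i}$ sum to at most $kv$. If it contains all observations, then $A_b\le v$. Otherwise its sum exceeds $kv-1$, and $A_b>v$ implies that fewer than $k$ of its members are accepted. By \eqref{equ::chernoff}, this has probability at most $2^{k-1}\ee^{-(kv-1)/2}\le(2\ee^{-v/2})^k$, and hence at most $2\ee^{-v/2}$.

Each moment of $\overline A$ is thus bounded by a constant, whatever the data. By \eqref{equ::vector} and \eqref{equ::sumdib}, $\E_Ze_1(x)^{\beta+2}\lesssim t^{\beta+2}$. Lemma \ref{lem::peel} and \eqref{equ::huber} give $\E_Z\int_{\X_1}\psi(24e_1-\Delta)\,d\mu\lesssim t^{1+\beta}$. Moreover, Lemma \ref{lem::self} applies to $F=24e_1-\Delta$ on $\X_1$. By \eqref{equ::dib} and \eqref{equ::stone} we may take $\kappa_1\lesssim\tau p/(kB)=\tau/(sB)$. By \eqref{equ::sumdib} and $\overline A\le\Gamma$ we may take $\kappa_2\lesssim\tau$. This proves both assertions for the integral.

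\textit{The set $\X\setminus\X_1$.} The variable $k\Gamma(x)$ is a sum of independent $[0,1]$-valued variables, with mean at most $k\tau$ by \eqref{equ::intensity}. Therefore
\[
\Prob\bigl(\Gamma(x)>(3+\beta)\tau\bigr)\le\exp\bigl((\ee-1)k\tau-(3+\beta)k\tau\bigr)\le t^{1+\beta}.
\]
Let $F:=\min\{1,(\Gamma/\tau-3-\beta)_+\}$ and $G:=\int_\X\psi(F)\,d\mu$. Then $\mu(\X\setminus\X_1)\le2G$ and $\E G\le t^{1+\beta}$. Resampling $X_i$ lowers $\Gamma/\tau$ by at most $1$, and so it lowers $F(x)$ by at most
\[
D_i(x):=\frac{a_{y_i}}{k\tau}\eins\{U_x(X_i)\le\tau p\}\,\eins\{\Gamma(x)\le(5+\beta)\tau\}.
\]
We have $\sum_iD_i\le5+\beta$, and $\int D_i\,d\mu\le\gamma_da_{y_i}/s\le\gamma_d/(\rho n)$ by \eqref{equ::stone}. Lemma \ref{lem::self} and a union bound finish the proof.
\end{proof}

\subsubsection{Proofs Related to Section \ref{sec::app}}

Fix $x\in\X_0$. Let $S_x^m(v)$ be the count $S_x(v)$ with one observation of class $m$ left out, and put $F_0(v):=\Prob(S_x(v)<k)$ and $F_m(v):=\Prob(S_x^m(v)<k)$. By \eqref{equ::radius},
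\begin{align}\label{equ::fm}
F_0(v)\le F_m(v)\le\Prob(S_x(v)\le k)\le2\ee^{-v/(4p)}\qquad(0\le v\le1).
\end{align}
Conditioning on the observation left out, we find
\begin{align}\label{equ::mean}
\overline\zeta_m(x)=\frac{n_ma_m}k\int_{\{U_x\le\tau p\}}F_m(U_x(z))\,d\PP_m(z).
\end{align}
Together with \eqref{equ::intensity} and \eqref{equ::fm}, this yields
\begin{align}\label{equ::theta}
\sum_{m=1}^Mw_m\overline\zeta_m(x)\le\Theta(x):=\frac2p\int\theta(z)\,\ee^{-U_x(z)/(4p)}\,d\mu(z).
\end{align}
By \eqref{equ::stone}, $\int\ee^{-U_x(z)/(4p)}\,d\mu(x)=\int_0^\infty\ee^{-v}\mu\{x:U_x(z)\le4pv\}\,dv\le4\gamma_dp$. Fubini's theorem then gives
\begin{align}\label{equ::inttheta}
\int\Theta\,d\mu\le8\gamma_d\overline w.
\end{align}

\begin{proof}[Proof of Proposition \ref{pro::app}]
For $x\in\X_0$, we compare $\overline\zeta_m(x)$ with
\[
b_m:=\frac1p\int_{\{U_x\le\tau p\}}F_0(U_x(z))\,\eta_m(z)\,d\mu(z),\qquad \Lambda:=\sum_{m=1}^Mb_m,
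\]
where the kernel is the same for all classes. We have $0\le F_m(v)-F_0(v)\le a_m\Prob(S_x^m(v)=k-1)$. For $m\notin T$, \eqref{equ::intensity} and \eqref{equ::mean} thus imply
\[
0\le\overline\zeta_m(x)-b_m\le\frac{a_m}k\cdot n_ma_m\int\Prob\bigl(S_x^m(U_x(z))=k-1\bigr)\,d\PP_m(z).
\]
The first factor is $a_m/k=u_m\le t$. The second is the probability that the $k$-th accepted neighbor of $x$ exists and has label $m$. These probabilities sum to at most one, so $\sum_{m\notin T}|\overline\zeta_m(x)-b_m|\le t$. By \eqref{equ::fm} and \eqref{equ::theta}, both $\sum_{m\in T}\overline\zeta_m(x)$ and $\sum_{m\in T}b_m$ are at most $\Theta(x)$. Hence
\begin{align}\label{equ::zb}
\sum_{m=1}^M|\overline\zeta_m(x)-b_m|\le t+2\Theta(x).
\end{align}

Next, $\overline\zeta_0(x)\le\Prob(S_x(\min\{\tau p,1\})\le k)$. By \eqref{equ::radius}, this is at most $(2\ee^{-\tau/4})^k\le t$ if $\tau p\le1$, and at most $2\ee^{-1/(4p)}\le3p\le3t$ otherwise. The entries of $\overline\zeta(x)$ sum to one, so \eqref{equ::zb} gives $|\Lambda-1|\le4t+2\Theta(x)$.

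Finally, Assumption \ref{ass} implies $\|\eta(z)-\eta(x)\|_\infty\le L(U_x(z)/c_0)^{\alpha/d}$ for all $z\in\X$. For $\|z-x\|>1$ this holds because the right-hand side is at least one. Since $U_x$ is uniform,
\[
|b_m-\Lambda\eta_m(x)|\le\frac2p\int_0^1L(v/c_0)^{\alpha/d}\ee^{-v/(4p)}\,dv\lesssim Lp^{\alpha/d}\le t.
\]
Altogether, $e_2(x)\le Ct+4\Theta(x)$ with $C\lesssim1$, and so $\psi(24e_2-\Delta)\le(24Ct-\Delta)_++96\Theta$. The margin condition and \eqref{equ::inttheta} yield the assertion.
\end{proof}

\subsubsection{Proofs Related to Section \ref{sec::sam}}

\begin{proof}[Proof of Proposition \ref{pro::sam}]
\textit{The influence of one observation.} Fix $x\in\X_0$ and put $W_i:=\E_ZV_i^1(x)$. Then
\begin{align}\label{equ::wi}
\sum_iW_i\le1,\qquad \sum_{i:y_i=m}\E W_i=\overline\zeta_m(x),\qquad W_i\le u_{y_i}\eins\{U_x(X_i)\le\tau p\}.
\end{align}
Let $W_i'$ be the value of $W_i$ after $X_i$ is replaced by a copy $X_i'$. A replacement is a deletion followed by an insertion, so
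\[
\|\widetilde\zeta(x)-\widetilde\zeta^{(i)}(x)\|\le D_i(x):=\sqrt2\,(W_i+W_i').
\]
Let $pQ$ be the $(k+1)$-th smallest value of $U_x$ among the observations accepted in round one. Let $pQ_i$ be the $k$-th smallest value among those other than $i$. Each is set to $1$ if there are too few observations. Then $Q_i\le Q$, and $Q_i$ does not depend on $Z_i^1$. The copy $X_i'$ can occupy a slot only if $Z_i^1=1$ and $U_x(X_i')\le p\min\{\tau,Q_i\}$. By \eqref{equ::intensity},
\begin{align}\label{equ::copy}
\sum_i\E'W_i'\le\sum_m\frac{n_ma_m}k\,\E_Z\PP_m\bigl(U_x\le p\min\{\tau,Q\}\bigr)\le\min\{\tau,\E_ZQ\}.
\end{align}
By \eqref{equ::radius}, $\Prob(Q>v)\le2\ee^{-v/4}$ for all $v\ge0$. Each moment of $\E_ZQ$ is therefore bounded by a constant.

\textit{The expectation.} For a set $J$ of classes, let $\E_J$ integrate out the features of the classes in $J$. Then $\widetilde\zeta-\overline\zeta=\xi_H+\xi_I+\xi_T$, where
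\[
\xi_H:=\E_T\E_I(\widetilde\zeta-\E_H\widetilde\zeta),\qquad \xi_I:=\E_T(\widetilde\zeta-\E_I\widetilde\zeta),\qquad \xi_T:=\widetilde\zeta-\E_T\widetilde\zeta.
\]
For the first two terms we use Jensen's inequality, and then \eqref{equ::vector} conditionally on the other classes.

For the head classes, $W_i,W_i'\le t^2$. By \eqref{equ::wi} and \eqref{equ::copy}, $\sum_{i:y_i\in H}\E'D_i^2\le4t^2(1+\E_ZQ)$. Hence $\E\|\xi_H(x)\|^{\beta+2}\lesssim t^{\beta+2}$.

For the intermediate classes, $W_i'$ has the same law as $W_i$. By \eqref{equ::wi} and \eqref{equ::theta},
\[
\E\|\xi_I(x)\|^2\le4\sum_{i:y_i\in I}\E W_i^2\le4\sum_{m\in I}u_m\overline\zeta_m(x)\le4t\,\Theta(x).
\]

For the tail classes, let $\widetilde\zeta^-$ be computed after deleting all their observations. Only the slots that they occupied change, so $\|\widetilde\zeta-\widetilde\zeta^-\|_1\le2\sum_{m\in T}\widetilde\zeta_m$. Since $\E_T\widetilde\zeta^-=\widetilde\zeta^-$, \eqref{equ::theta} gives
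\[
\E\|\xi_T(x)\|\le2\,\E\|\widetilde\zeta(x)-\widetilde\zeta^-(x)\|\le4\Theta(x).
\]

By convexity and \eqref{equ::huber},
\[
\psi(24e_3-\Delta)\le(72\|\xi_H\|-\Delta)_++(72\|\xi_I\|)^2/(2t)+72\|\xi_T\|.
\]
Lemma \ref{lem::peel} and \eqref{equ::inttheta} now give $\E G_3\lesssim t^{1+\beta}+\overline w$.

\textit{The deviations.} We have $pu_m\le1/(\rho n)$ for all $m$. Thus \eqref{equ::wi} and \eqref{equ::stone} give $\int_{\X_0}D_i\,d\mu\lesssim\tau/(\rho n)$, and \eqref{equ::wi} and \eqref{equ::copy} give $\sum_i\E'D_i\lesssim\tau$. Lemma \ref{lem::self} with $F=24e_3-\Delta$ completes the proof.
\end{proof}

\subsubsection{Proofs Related to Section \ref{sec::rates}}

\begin{proof}[Proof of Theorem \ref{thm::general}]
Combine Propositions \ref{pro::decomp}--\ref{pro::sam}, using $\delta/2$ in Propositions \ref{pro::bag} and \ref{pro::sam}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor::minority}]
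Any $t\in[\varepsilon,1]$ satisfies the conditions of Theorem \ref{thm::general}. It also satisfies $u_m\le\min\{t^2,1/k\}$ for all $m$, so $\overline w=0$. For the expectation, take $t=\varepsilon$. For the deviation bound, take
\[
t=\varepsilon+\bigl((1+k^{-1}\log N)^2\log(\ee/\delta)/N\bigr)^{1/(2+\beta)}.
\]
Then $t\ge N^{-1/2}$, so $\tau\le4(1+k^{-1}\log N)$, and the last term in Theorem \ref{thm::general} is at most $16t^{1+\beta}$. If the chosen $t$ exceeds one, the assertion follows from $\Reg\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor::fixed}]
Let $\pi_m$ be the class probabilities and $\underline\pi:=\min_m\pi_m$. The density of $\PP_m$ on $[0,1]^d$ is $\PP(Y=m|X=x)/\pi_m$, which is $\alpha$-H\"older. The density of $\mu$ lies between $1/M$ and $1/(M\underline\pi)$. Hence Assumption \ref{ass} holds with constants depending on $\PP$.

The bound $\alpha\beta\le1$ follows as in \cite[Proposition 3.4]{audibert}. Since $\beta>0$, we have $\Delta>0$ almost everywhere. The sets on which a given class is the unique maximizer of $\eta$ are relatively open. At least two of them are nonempty, because all $\eta_m$ have the same integral. Take a small ball in one of them and a translate in another. Each of the parallel segments joining corresponding points contains a zero of $\Delta$, and $\Delta\le2Lr^\alpha$ within distance $r$ of that zero. By Fubini's theorem, there is a $c'>0$ with $c'r\le\mu(\Delta\le2Lr^\alpha)\le c_\beta(2Lr^\alpha)^\beta$ for all small $r$. Thus $\alpha\beta\le1$.

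By Chernoff's bound, $\rho n\ge M\underline\pi n/2$ with probability at least $1-M\ee^{-n\underline\pi/8}$. On this event we apply Corollary \ref{cor::minority} conditionally on the labels, with $N=\rho n$ and $\varepsilon=(L+1)N^{-\alpha/(2\alpha+d)}$. This gives the bound in expectation. For $\delta=\exp(-n^c)/2$, the second term in Corollary \ref{cor::minority} is $o(\varepsilon^{1+\beta})$, because $1-c>\alpha(2+\beta)/(2\alpha+d)$.
\end{proof}

\subsection{Proofs Related to the Minimax Rates}

\begin{proof}[Proof of Theorem \ref{thm::upper}]
The conditions of Theorem \ref{thm::general} hold, with $u_m=t\nu(t)/n_m$ and $T=\{m:u_m>t\}$. Hence $\overline w=\varphi(t)$. Since $t>t_*$ or $t=1$, we have $\varphi(t)\le t^{1+\beta}$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::lower}]
Put $t:=t_*/2$, so that $\varphi(t)\ge t^{1+\beta}$. For $m\in\mathcal M:=\{m:n_m<\nu(t)/t\}$, define the height
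\[
h_m:=t\max\{1,n_m/\nu(t)\}\in[t,1].
\]
Then $\sum_{m\in\mathcal M}1/h_m=M\varphi(t)/t\ge Mt^\beta$. As $\lfloor v\rfloor\ge v/2$ for $v\ge1$, we can choose integers $0\le K_m\le1/h_m$, $m\in\mathcal M$, whose sum is $K:=\lceil Mt^\beta/2\rceil\le M$.

\textit{Step 1: The support.} Let $g$ be the smallest integer with $g^d\ge2M$. Then $g^d\le2^{d+1}M$ and $g\le4M^{1/d}$. Put $\ell_0:=(t/L)^{1/\alpha}$. The condition on $L$ gives $\ell_0\le1/(4g)$. With $J:=2\lceil1/(4g\ell_0)\rceil$, we therefore have $\ell:=1/(2gJ)\in[\ell_0/2,\ell_0]$.

Divide $[0,1]^d$ into $g^d$ equal cubes, and call the concentric closed cubes of side $1/(2g)$ \textit{boxes}. Divide each box into $J^d$ cubes of side $\ell$, and call the concentric closed cubes of side $\ell/2$ \textit{cells}. Let $\X$ be the union of all cells and let $\lambda$ be the uniform distribution on $\X$. It has density $4^d$, and it gives mass $g^{-d}$ to each box and $(2\ell)^d$ to each cell.

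Give $K_m$ boxes to each class $m\in\mathcal M$ and call them \textit{hard}. Distribute the other $g^d-K\ge M$ boxes so that every class receives between $1$ and $2^{d+1}$ of them, and call these its \textit{home} boxes.

If $K\ge2$, let the \textit{active set} $\mathcal A$ be the union of the hard boxes. Then $\lambda(\mathcal A)=K/g^d\le t^\beta$. If $K=1$, let $\mathcal A$ be a cube of side $J'\ell$ in a corner of the hard box, where $J':=2\lceil(J/2)(Mt^\beta/2)^{1/d}\rceil\le J$. Since $\ell\le t^{1/\alpha}\le t^{\beta/d}$, its side is at most $t^{\beta/d}+2\ell\le3t^{\beta/d}$. In both cases,
\begin{align}\label{equ::active}
\lambda(\mathcal A)\ge Mt^\beta/(2g^d)\ge2^{-d-2}t^\beta.
\end{align}
Let $\varrho(x):=\min_{z\in\mathcal A}\|x-z\|_\infty^\alpha$. If $K\ge2$, then $\varrho$ vanishes on all hard boxes.

\textit{Step 2: The distributions.} Each hard box has an even number of cells in $\mathcal A$, and we group them into pairs. A \textit{sign pattern} $\sigma$ takes the value $+1$ on one cell of each pair, and $-1$ on the other cell and on all cells outside $\mathcal A$. Put $\epsilon:=t/32$, and let $m^+$ be the class that follows $m$ cyclically. On a hard box of class $m$, define
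\[
q_j(x):=\frac18\Bigl(\frac1M+\bigl(h_m+\epsilon\sigma(x)\bigr)\eins\{j=m\}+\bigl(h_m+\varrho(x)\bigr)\eins\{j=m^+\}\Bigr),\qquad j\in[M].
\]
The $\lambda$-integral of $q_j$ over all hard boxes does not depend on $\sigma$. We have $K\le M$ and $K_mh_m\le1$, and $\varrho\le1$ is nonzero on at most one hard box. So this integral is at most $(1+2+1+1)/(8g^d)\le1/(2M)$. On the home boxes of class $j$, let $q_j$ be the constant that makes $\int q_j\,d\lambda=1/M$, and let $q_i=0$ there for $i\ne j$.

Set $\PP_j^\sigma:=Mq_j\lambda$. With $q:=\sum_jq_j$, we have $\mu=q\lambda$ and $\eta_j=q_j/q$. Moreover, $1/8\le q\le5/8$ on the hard boxes and $q\ge2^{-d-1}$ on the home boxes.

\textit{Step 3: Minimal mass.} We can write $\X=E^d$ with $E\subset[0,1]$. For $v\in E$ and $r\le1$, the set $E\cap[v-r,v+r]$ has length at least $r/8$. For $r\le\ell$, this follows from the cell containing $v$. For $\ell\le r\le1/g$, the window contains $\min\{\lfloor r/\ell\rfloor,J\}$ intervals of the fine grid, each half covered by $E$. For $r\ge1/g$, it contains $\lfloor rg\rfloor$ intervals of the coarse grid, each a quarter covered by $E$. Since $q\ge2^{-d-2}$, and $\Ball(x,r)$ contains a cube of half-side $r/\sqrt d$, we get $\mu(\Ball(x,r))\ge\frac14(4\sqrt d)^{-d}r^d$.

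\textit{Step 4: Smoothness.} Points $x,x'$ in different boxes are at distance at least $1/(2g)\ge M^{-1/d}/8$, so $L\|x-x'\|^\alpha\ge2$. On a home box, $\eta$ is constant. Within a hard box,
\[
\|\eta(x)-\eta(x')\|_1\le\frac2{q(x)}\sum_j|q_j(x)-q_j(x')|\le2\epsilon|\sigma(x)-\sigma(x')|+2\|x-x'\|^\alpha.
\]
If the signs differ, then $\|x-x'\|\ge\ell_0/4$, so $L\|x-x'\|^\alpha\ge t/4=8\epsilon$. Hence the right-hand side is always at most $L\|x-x'\|^\alpha$.

\textit{Step 5: Margin.} On the home boxes $\Delta=1$. On a hard box of class $m$, the two leading classes are $m$ and $m^+$, and $\Delta=(\epsilon+\varrho)/(8q)\ge(\epsilon+\varrho)/5$. Let $v<1$. The set $\{\Delta\le v\}$ is empty unless $t\le160v$, and it lies in the part of the hard boxes where $\varrho\le5v$. If $K\ge2$, its mass is at most $t^\beta$. If $K=1$, its mass is at most $4^d(3t^{\beta/d}+(5v)^{1/\alpha})^d$. Since $\alpha\beta\le d$, both bounds are at most $c_\beta v^\beta$ when $t\le160v$ and $c_\beta$ is large enough. Thus all the distributions constructed belong to $\mathcal P$.

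\textit{Step 6: Testing.} Let $\sigma$ and $\sigma'$ differ on one pair of cells in a hard box of class $m$. Then only the distribution of class $m$ changes. On these two cells, $q_m$ changes by $\epsilon/4$ and is at least $h_m/16$. We bound the Kullback--Leibler divergence by the $\chi^2$-divergence and use $h_m\ge tn_m/\nu(t)=Mn_mt^2\ell_0^d$. The divergence between the two laws of the sample is then
\begin{align}\label{equ::kl}
n_m\mathrm{KL}(\PP_m^\sigma,\PP_m^{\sigma'})\le2Mn_m(2\ell)^d\epsilon^2/h_m\le2^d.
\end{align}
The optimal classifiers $f^*_\sigma$ and $f^*_{\sigma'}$ disagree at every point $x$ of the pair. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. Therefore
\[
\Prob_\sigma\bigl(f_n(x)\ne f_\sigma^*(x)\bigr)+\Prob_{\sigma'}\bigl(f_n(x)\ne f_{\sigma'}^*(x)\bigr)\ge\tfrac12\exp(-2^d).
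\]
Under $\sigma$ we have $\Reg(f)=\int(\max_jq_j-q_f)\,d\lambda\ge(\epsilon/8)\,\lambda(\mathcal A\cap\{f\ne f_\sigma^*\})$. Averaging over all sign patterns and using \eqref{equ::active}, we obtain
\[
\max_\sigma\E_\sigma\Reg(f_n)\ge\frac{\epsilon}{32}\exp(-2^d)\,\lambda(\mathcal A)\gtrsim t_*^{1+\beta}.
\]
This proves (i).

For (ii), we carry out the construction with $\mathbf n'$ in place of $\mathbf n$, which is possible because it does not require integer class sizes. The classifier observes the $Z_i^b$, whose law does not depend on $\sigma$, and the accepted features. The expected number of features of class $m$ accepted at least once is at most $n_m\min\{1,Ba_m\}\le n_m'$. By the chain rule, the divergence between the two laws of what is observed is at most $n'_m\mathrm{KL}(\PP_m^\sigma,\PP_m^{\sigma'})$. This is at most $2^d$ as in \eqref{equ::kl}, and the rest of Step 6 is unchanged.
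\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::adaptive}]
We may assume that $t_*\le1/4$. Put $t:=2t_*$ and $p:=(t/L)^{d/\alpha}$. Let $u_m=1/(pMn_m)$, $T$ and $w_m$ be the quantities belonging to the parameters of Theorem \ref{thm::upper}, so that $\overline w=\varphi(t)<t^{1+\beta}$.

\textit{A good candidate.} If all $n_m$ were smaller than $\nu(t)/t$, we would have $\varphi(t)\ge t$. Hence $n_M\ge\nu(t)/t$, that is, $1/p\le t^2Mn_M$. So there is a candidate $\widehat f_j$ with $s=2^j\in[1/p,2/p)$, and it has $B\ge1/(2t^2)$. We apply Theorem \ref{thm::general} to $\widehat f_j$ with accuracy $2t$. On the training data, $s/(M\lceil n_m/2\rceil)\le4u_m$, so class $m$ has cost at most $2w_m$. Therefore $\E\,\Reg(\widehat f_j)\lesssim t^{1+\beta}$.

\textit{The selection.} Condition on the candidates, and let $\widehat r$ be the empirical AM measure on the hold-out data. For a fixed $f$, the quantity $D(f):=\widehat r(f^*)-\widehat r(f)-\Reg(f)$ is a sum of independent centered terms, one for each hold-out observation. The classes in $T$ contribute at most $2\#(T)/M\le2\overline w$ in absolute value. Since $\lfloor n_m/2\rfloor\ge n_m/3$, each remaining term is bounded by $6pu_m\le6pt$. Their total variance is at most
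\[
3p\sum_{m\notin T}u_m\int_{\{f\ne f^*\}}\eta_m\,d\mu\le3pt\bigl(t\mu(f\ne f^*)+\overline w\bigr)\le3pt\bigl(\Reg(f)+(c_\beta+1)t^{1+\beta}\bigr),
\]
where we used $t\mu(f\ne f^*)\le\Reg(f)+t\mu(\Delta\le t)$. By Bernstein's inequality, there is a $C\lesssim1$ such that for each $v>0$, with probability at least $1-2\ee^{-v}$,
\[
|D(f)|\le\tfrac12\Reg(f)+C(t^{1+\beta}+ptv).
\]
If this holds for all candidates, then $\widehat r(\check f)\ge\widehat r(\widehat f_j)$ implies
\[
\Reg(\check f)\le3\Reg(\widehat f_j)+4C(t^{1+\beta}+ptv).
\]
There are at most $2+\log_2(Mn)$ candidates. A union bound and integration in $v$ give $\E\,\Reg(\check f)\lesssim t^{1+\beta}+pt\log\log(Mn)$, which is the assertion.
\end{proof}

\section{Conclusion}

We have determined the minimax AM regret for every profile of class sizes, up to constants free of the number of classes, and shown that under-bagging $k$-NN attains it. With boundedly many classes, the minority class determines the rate, and no logarithmic factor is needed. With many classes, further bagging rounds can improve the exponent, because they make use of observations that a single under-sample discards. Our results are limited to $\alpha\le1$, and the lower bound requires $\alpha\beta\le d$ and uses distributions with disconnected support. The dependence on the profile for smoother posteriors, and for marginals that violate the minimal mass condition, remains open.

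\end{document}
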